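# Lossless Derandomization of $\ell_1$ Smoothing Takes $\tilde\Theta(d)$ Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

Levine and Feizi (2021) derandomized $\ell_1$ smoothing by correlating the components of splitting noise. Their method, DSSN, has the same Lipschitz constant as independent noise, and its number of evaluations does not depend on the dimension $d$. However, equal Lipschitz constants do not imply that the same classifiers can be built. In this work, we determine how many evaluations a deterministic method needs in order to be as expressive as the randomized one, when the base classifier may be retrained without restriction. For a fixed noise level and quantization, the answer is $d$, up to logarithmic factors. Every deterministic method with DSSN's Lipschitz constant and $o(d/\log^2 d)$ evaluations fails on some data distribution: independent noise certifies nearly its maximum radius at every point, while the method's mean certified radius is at most about half a pixel. Conversely, one fixed forest of $O(d\log^2 d)$ splitting trees approximates *every* randomly smoothed classifier at *every* input.

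## 1 Introduction and Related Works

A certifiably robust classifier returns, with each prediction, a radius within which the prediction cannot change. If the score $p$ of a binary classifier is $\alpha$-Lipschitz, then $|p(x)-1/2|/\alpha$ is such a radius. Randomized smoothing (Cohen et al., 2019) produces Lipschitz scores by averaging a base classifier over noise. For the $\ell_1$ norm, independent uniform noise on $[-\lambda,\lambda]$ gives $\alpha=1/(2\lambda)$ (Lee et al., 2019; Yang et al., 2020). The average has to be estimated by sampling.

For inputs quantized in steps of $1/q$, Levine and Feizi (2021) obtained the same constant from an exact average of $2\lambda q$ terms. They also noticed a danger. If all pixels share one splitting value, the base classifier sees a blank image with probability $1-1/(2\lambda)$, and the smoothed classifier can express very little. DSSN addresses this with a fixed vector of pseudorandom offsets, which works well in their experiments.

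We ask whether this repair, or any other of similar cost, restores the expressivity of independent noise. The smoothing method is fixed first, as the offsets of DSSN are. The base classifier is then chosen with full knowledge of the method and the data. We call a method *lossless* if it can uniformly approximate every score that independent noise can produce.

Our contributions are the following:

- We give an explicit task on which independent noise certifies radius $d/17$ at every point, while DSSN cannot certify a radius above $1$ at every point, for any offsets, noise level and base classifier (Proposition 1).
- We show that **every** deterministic method with $o(d/\log^2 d)$ evaluations is, on some distribution, essentially no better than the shared splitting value that Levine and Feizi rejected (Theorem 2).
- We propose **F**orest **S**moothing with **S**plitting **N**oise (**FSSN**), in which each split depends on the answers to earlier splits. One forest of $O(d\log^2 d)$ trees is lossless (Theorem 3).

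### 1.1 Prior Works on the Limits of Smoothing

To our knowledge, neither a general lower bound that survives retraining nor a lossless derandomization of polynomial cost was known. The closest works are these:

- **Other deterministic methods.** Levine and Feizi (2022) extend splitting noise to fractional $\ell_p$ threat models, and report no practical gain from replacing offsets by arbitrary permutations. Voráček and Hein (2023) improve $\ell_1$ certificates using box constraints. Hammoudeh and Lowd (2024) observe informally that partitioning features destroys interactions between them. Horváth et al. (2022) derandomize without loss, but only for ensembles of decision stumps.
- **Limits on the radius.** Blum et al. (2020), Kumar et al. (2020) and Yang et al. (2020) bound certified radii in terms of the noise. These bounds do not separate deterministic from randomized methods.
- **Sampling arguments.** For one fixed base classifier, a union bound as in Newman (1991) finds $O(d)$ noise vectors that are accurate at all inputs. These vectors depend on the classifier. Theorem 3 handles all base classifiers at once, and there are doubly exponentially many.

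Our proofs borrow several ideas. The lower bound uses one secret share per excluded observer (Ito et al., 1987) and an extremal refinement like that in the entropy regularity lemma (Tao, 2006). The upper bound uses trees resembling Mondrian partitions (Roy and Teh, 2008), the minimax comparison of experiments (Le Cam, 1964), the control of selection bias by mutual information (Russo and Zou, 2016), and a telescoping of entropies in the spirit of Tao (2016).

## 2 Notation

Inputs lie in $\mathcal X=\{0,1/q,\dots,1\}^d$ with $d\ge2$, and labels are $\pm1$. Logarithms are natural. We write $H$ for entropy, $I$ for mutual information and $\mathrm{TV}$ for total variation distance. The letters $C,c$ denote positive absolute constants, and $\|\cdot\|$ is the Euclidean norm.

A *scheme* $K$ assigns to each $x\in\mathcal X$ a distribution $K_x$ on a finite set of *views*. A base classifier is any function $g$ from views to $[0,1]$. Its smoothed score is
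$$p_{K,g}(x):=\mathbb E_{z\sim K_x}[g(z)].$$
The scheme has *cost* $N$ if every $K_x$ is supported on at most $N$ views, so that $N$ evaluations give the score exactly. The views and their weights may depend on $x$ in any way.

The scheme is *$\alpha$-Lipschitz* if $\mathrm{TV}(K_x,K_{x'})\le\alpha\|x-x'\|_1$ for all $x,x'$. Equivalently, every $p_{K,g}$ is $\alpha$-Lipschitz. The *certified radius* of a labeled point $(x,y)$ is then $y(p_{K,g}(x)-1/2)/\alpha$. It is negative at misclassified points.

A *source* $\nu$ is the law of a labeled point $(X,Y)$. With $Z\sim K_X$, the *advantage* of $K$ on $\nu$ is
$$\mathrm{Adv}_\nu(K):=\max_g\ \mathbb E\big[Y(2p_{K,g}(X)-1)\big]=\mathbb E\big|\mathbb E[Y\mid Z]\big|.$$
The best mean certified radius is therefore $\mathrm{Adv}_\nu(K)/(2\alpha)$.

## 3 Prior Work on Splitting Noise

**Theorem 1** (Levine and Feizi, 2021). *Let $\lambda\ge1/2$, with $2\lambda q$ an integer. Let each $s_i$ be uniform on $\{\frac1{2q},\frac3{2q},\dots,2\lambda-\frac1{2q}\}$, with any joint distribution. The scheme with views*
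$$\tilde x_i=\tfrac12\big(\min(s_i,1)+\mathbf 1_{x_i>s_i}\big),\qquad i=1,\dots,d,$$
*is $1/(2\lambda)$-Lipschitz.*

They also give a version for $\lambda<1/2$ with the same constant. DSSN takes $s_i=(s_{\rm base}+v_i)\bmod 2\lambda$ for fixed offsets $v_i$, so it has cost $2\lambda q$.

We write $K^{\rm ind}$ for the scheme with independent $s_i$, and we take its noise level to be $\lambda\ge1$ throughout. A *split* is a question "is $x_i>s$?" with $s\in\{\frac1{2q},\frac3{2q},\dots,1-\frac1{2q}\}$. There are $dq$ splits. Under $K^{\rm ind}$, each pixel independently receives one uniformly random split with probability $\alpha_0:=1/(2\lambda)$. The view encodes these splits and their answers. On a binary image, a split reveals the pixel.

**Definition.** A scheme $K$ is *$\epsilon$-lossless* if, for every base classifier $f$ of $K^{\rm ind}$, there is a base classifier $g$ of $K$ such that
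$$|p_{K,g}(x)-p_{K^{\rm ind},f}(x)|\le\epsilon\qquad\forall x\in\mathcal X.$$

## 4 The Cost of Determinism

### 4.1 Can Offsets Restore Expressivity?

We begin with DSSN itself, for which one simple task defeats all offsets.

**Proposition 1.** *Let $8$ divide $d$. Give label $-1$ to the all-black and all-white images, and label $+1$ to the binary images with exactly $d/2$ white pixels. With $\lambda=d/8$, some base classifier for $K^{\rm ind}$ certifies radius at least $d/17$ at all of these points. For DSSN with any noise level, offsets and base classifier, one of them has certified radius at most $1$.*

*Proof.* Let $f=1$ if both colors are revealed, and $f=0$ otherwise. The score is $0$ on the first class and at least $(1-e^{-2})^2>0.747$ on the second. Every radius is at least $0.247\,d/4>d/17$.

Now let DSSN have noise level $\lambda'$. No radius exceeds $\lambda'$, so assume $\lambda'>1$. Number the pixels in order of their offsets. Each evaluation then reveals a cyclic interval of pixels. Let $u$ be white on exactly the first $d/2$ pixels, and let $\bar u$ be its negative image.

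Unless the interval contains pixel $1$ or pixel $d/2+1$, it lies within one half. In that case the views of $u,\bar u$ are the views of $\mathbf 0,\mathbf 1$ in some order. The exception has probability at most $1/\lambda'$, so
$$p(u)+p(\bar u)-p(\mathbf 0)-p(\mathbf 1)\le 2/\lambda'.$$
Multiplying by $2\lambda'$ shows that the four radii sum to at most $4$. ∎

### 4.2 General Case

This argument relies on the structure of DSSN. The next theorem assumes no structure.

**Theorem 2.** *Let $0<\epsilon<1/2$, and let $K$ be any $\alpha$-Lipschitz scheme of cost*
$$N\le \frac{c\,\epsilon^{11}d}{(\lambda\ln d)^2}.$$
*There is a source $\nu$ on binary images such that:*

*(a) one base classifier for $K^{\rm ind}$ certifies radius at least $(1-\epsilon)\lambda$ at every point in the support of $\nu$;*

*(b) $\mathrm{Adv}_\nu(K)\le\alpha+\epsilon$. Thus every base classifier for $K$ has mean certified radius at most $1/2+\epsilon/(2\alpha)$.*

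Both conclusions are sharp up to $\epsilon$. No radius certified by Theorem 1 exceeds $\lambda$. DSSN with zero offsets and Lipschitz constant $\alpha\le1$ reveals a whole binary image with probability $\alpha$, so its advantage is at least $\alpha$ whenever the image determines the label.

In the proof, the label is a product of $N$ signs. The $j$-th sign is encoded in the part of the image that the $j$-th view cannot predict. A fresh random set of pixels recovers all of the signs, while each view of $K$ misses one.

*Proof.* If $\alpha+\epsilon\ge1$, a point mass works, so assume otherwise. Put $\eta=\epsilon/10$. Recode binary images as vectors in $\{\pm1\}^d$, and let $X$ be uniform. We use the hypothesis on $N$ with $c$ sufficiently small. Since $N\ge1$, it also forces $d$ to be large in terms of $\lambda$ and $\epsilon$.

**Step 1: refining the view.** List the views of $x$ as $z_1(x),\dots,z_N(x)$, with weights $w_j(x)\ge0$. Draw $J=j$ with probability $w_j(X)$, and let $Z=z_J(X)$.

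Given the other coordinates $X_{-i}$, the two possible laws of $Z$ are within total variation $\alpha$. Hence $Z$ can be simulated from a channel that erases $X_i$ with probability $1-\alpha$. By independence of the coordinates,
$$I(X;J,Z)\le\ln N+\sum_i I(X_i;Z\mid X_{-i})\le \ln N+\alpha d\ln2 .$$

Consider all finite-valued random variables $U$, jointly distributed with $(X,J)$, that determine $(J,Z)$. Define
$$\Gamma(U):=\eta\sum_i I(X_i;U)-I(X;U).$$
Independence gives $\sum_iI(X_i;U)\le I(X;U)$, so $\Gamma\le0$. Fix $U$ within $1$ of the supremum. Comparing $U$ with $(J,Z)$ gives
$$(1-\eta)\sum_iI(X_i;U)\le-\Gamma(U)\le\alpha d\ln 2+\ln N+1. \tag{1}$$
For any further finite-valued $W$, comparing $U$ with $(U,W)$ gives $\eta\sum_iI(X_i;W\mid U)\le I(X;W\mid U)+1$. By Pinsker's inequality,
$$\mathbb E\big\|\mathbb E[X\mid U,W]-\mathbb E[X\mid U]\big\|^2\le\frac2\eta\big(I(X;W\mid U)+1\big). \tag{2}$$

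Call a value $u$ *revealing* if $\sum_iH(X_i\mid U=u)<\eta d\ln2$. By (1) and Markov's inequality,
$$\Pr[U\text{ is revealing}]\le\frac{\alpha d\ln2+\ln N+1}{(1-\eta)^2d\ln2}\le\alpha+4\eta. \tag{3}$$

Set $\mu(u)=0$ if $u$ is revealing, and $\mu(u)=\mathbb E[X\mid U=u]$ otherwise. A sign with mean $r$ has entropy at most $\sqrt{1-r^2}\,\ln2$. For non-revealing $u$, Cauchy–Schwarz therefore gives $\sum_i(1-\mu_i(u)^2)\ge\eta^2d$. It follows that every $u$ satisfies
$$\sum_i(1-|\mu_i(u)|)\ge\eta^2d/2. \tag{4}$$

**Step 2: a random source.** Given $X=x$, draw $J,U_1,\dots,U_N$ independently, where $U_j$ has the law of $U$ given $X=x,J=j$. If $w_j(x)=0$, let $U_j$ be any value of $U$. We may take $U=U_J$ without changing the law of $(X,J,U)$.

Let $Y_1,\dots,Y_N$ be independent uniform signs, and put $Y=\prod_jY_j$. For each $j$, draw a group of $b=\lceil2000\lambda\eta^{-4}\ln d\rceil$ *clues*. All clues are independent given the variables above. A clue in group $j$ is a pair $(i,\sigma)$, where $i$ is a uniform pixel and $\sigma$ is a sign with mean
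$$Y_j\,\frac{X_i-\mu_i(U_j)}2 .$$
Let $\mathcal C$ be the list of all clues, and let $\nu_{\mathcal C}$ be the conditional law of $(X,Y)$ given $\mathcal C$. Given $X$, the index $J$ is independent of $(Y,\mathcal C)$. Therefore
$$\mathbb E\,\mathrm{Adv}_{\nu_{\mathcal C}}(K)=\mathbb E\big|\mathbb E[Y\mid Z,\mathcal C]\big|. \tag{5}$$

**Step 3: independent noise recovers $Y$.** Let $S$ be the set of pixels revealed by $K^{\rm ind}$. Estimate $Y_j$ by the sign of $\sum\sigma X_i\mathbf 1_{i\in S}$, summed over group $j$. Estimate $Y$ by the product of these estimates.

Condition on $X,U_j,Y_j$. The numbers $a_i=1-\mu_i(U_j)X_i$ lie in $[0,2]$, and their sum is at least $\eta^2d/2$ by (4). By Chernoff bounds,
$$\sum_{i\in S}a_i\ge\alpha_0\eta^2d/4\qquad\text{and}\qquad|S|\le2\alpha_0d,$$
except with probability $2e^{-\alpha_0\eta^2d/32}\le2d^{-3}$.

For such $S$, the $b$ terms $Y_j\sigma X_i\mathbf 1_{i\in S}$ are independent and lie in $[-1,1]$. Each has mean at least $\alpha_0\eta^2/8$ and variance at most $2\alpha_0$. By Bernstein's inequality, their sum is nonpositive with probability at most $e^{-b\alpha_0\eta^4/320}\le d^{-3}$. The estimate of $Y$ is thus wrong with probability at most $3N/d^3\le3/d^2$.

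**Step 4: $K$ does not recover $Y$.** Let $V$ consist of $U$ together with the signs $Y_j$ and the clue groups for all $j\ne J$. The sign $Y_J$ is uniform and independent of $V$. Let $P_\pm$ be the law of group $J$ given $V$ and $Y_J=\pm1$. Since $V$ determines $Z$,
$$\mathbb E\big|\mathbb E[Y\mid Z,\mathcal C]\big|\le\mathbb E\big|\mathbb E[Y_J\mid V,\mathcal C]\big|=\mathbb E\,\mathrm{TV}(P_+,P_-). \tag{6}$$

Consider one clue in group $J$, and let $W$ consist of $V$, $Y_J$ and the earlier clues of that group. The $Y_j$ and the clue indices are independent of $(X,U)$, and $W$ contains at most $Nb$ clue signs. Hence $I(X;W\mid U)\le Nb\ln2$.

Given $W$, the next index $i$ is uniform. If $U$ is not revealing, the next sign has mean $Y_J(\mathbb E[X_i\mid W]-\mathbb E[X_i\mid U])/2$. A sign with mean $r$ has KL divergence at most $r^2$ from a uniform sign. By the chain rule and (2),
$$\mathbb E\big[\mathbf 1_{U\text{ not revealing}}\ \mathrm{KL}(P_{Y_J}\,\|\,\text{uniform})\big]\le\frac b{4d}\cdot\frac2\eta(Nb\ln2+1)\le\frac{Nb^2}{\eta d}.$$
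Apply Pinsker's inequality to both $P_+$ and $P_-$. With (3), (5), (6) and Jensen's inequality, this gives
$$\mathbb E\,\mathrm{Adv}_{\nu_{\mathcal C}}(K)\le\alpha+4\eta+\sqrt{\frac{2Nb^2}{\eta d}}\le\alpha+5\eta .$$

**Step 5: fixing the clues.** Let $e(\mathcal C)$ be the conditional error probability in Step 3. By averaging, some value of $\mathcal C$ satisfies
$$\mathrm{Adv}_{\nu_{\mathcal C}}(K)+\frac{4e(\mathcal C)}\epsilon\le\alpha+5\eta+\frac{12}{\epsilon d^2}\le\alpha+\epsilon .$$
Fix this value. The estimator of Step 3 is now a base classifier for $K^{\rm ind}$. The labeled points on which it errs with probability above $\epsilon/2$ have mass at most $2e(\mathcal C)/\epsilon<1/2$.

Let $\nu$ be $\nu_{\mathcal C}$ conditioned on the remaining points. Then (a) holds. Conditioning changes the advantage by at most twice the removed mass, which gives (b). ∎

## 5 Our Proposed Method

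A *splitting forest* consists of $N$ complete binary trees of depth $m$. Each internal node $z$ is labeled by a split $\tau_z$, and inputs move to its children according to their answers. We also allow a trivial split, which sends every input to the same child. The inputs that reach $z$ form a box $B_z$.

The views of $x$ under FSSN are its $N$ leaves, with equal weights. The forest is fixed once, and its cost is $N$.

**Theorem 3.** *Let $0<\epsilon<1/2$, $d\ge C\lambda\epsilon^{-3}$ and $\kappa=\ln\frac{2\lambda}{2\lambda-1}$. There is an $\epsilon$-lossless, $(1+\epsilon)\kappa$-Lipschitz splitting forest with*
$$N\le C\,d\ln(q+1)\big(\epsilon^{-9}\ln^2(dq)+\epsilon^{-2}\lambda q\big).$$

Note that $\frac1{2\lambda}\le\kappa\le\frac1{2\lambda-1}$. Apart from the $\epsilon$ terms, each certified radius is multiplied by $1/(2\lambda\kappa)$, which is about $0.96$ at $\lambda=6$. Section 5.3 removes this factor at a higher polynomial cost.

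**Corollary 1.** *Fix $q$, $\lambda\ge1$ and $0<\epsilon\le1/20$. The least cost of an $\epsilon$-lossless, $(1+\epsilon)\kappa$-Lipschitz scheme is $\Omega(d/\log^2d)$ and $O(d\log^2d)$.*

*Proof.* The upper bound is Theorem 3. On a source satisfying Theorem 2(a), an $\epsilon$-lossless scheme has advantage at least $1-3\epsilon\ge0.85$. Theorem 2(b) would limit it to $1.05\ln2+0.05<0.78$. ∎

### 5.1 Fixed Splits Are as Useful as Fresh Splits

Fix $\delta\in(0,1]$. For a source $\nu$ and a set $B\subseteq\mathcal X$, write $\nu(B)=\Pr[X\in B]$ and define
$$\psi_\nu(B):=\big(\mathbb E[Y\mathbf 1_{X\in B}],\ \delta\,\nu(B)\big)\in\mathbb R^2,\qquad\Psi_\nu(B):=\|\psi_\nu(B)\|.$$
The sum of $\Psi_\nu$ over a partition is at least the advantage of observing the cell of $X$, and exceeds it by at most $\delta$.

If a split $\tau$ divides $B$ into $B^0$ and $B^1$, its *gain* is
$$G_\nu(B,\tau):=\Psi_\nu(B^0)+\Psi_\nu(B^1)-\Psi_\nu(B)\ge0 .$$
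Since $\Psi_\nu(B)\le2\nu(B)$, this gain is at most $2\nu(B)$. Gains telescope, so the total gain in the subtree rooted at $z$ is also at most $2\nu(B_z)$.

Now label the nodes independently at random, from a distribution that may depend on the depth. For $\mathcal I\subseteq\{0,\dots,m-1\}$, define the *regret* of the forest as
$$R(\mathcal I):=\max_\nu\ \frac1N\sum_{z:\ \mathrm{depth}(z)\in\mathcal I}\Big(\mathbb E_\tau G_\nu(B_z,\tau)-G_\nu(B_z,\tau_z)\Big),$$
where $\tau$ is a fresh label for $z$. A point mass has all gains zero, so $R(\mathcal I)\ge0$.

**Lemma 1.** *Let $D=\ln(2|\mathcal X|)$ and $L=\ln(4Nmdq)$. For every fixed $\mathcal I$ and every $\beta\in(0,1/4]$,*
$$\mathbb E\,R(\mathcal I)\le C\Big(\beta+\frac{DL^2}{\beta^3\delta N}\Big).$$

The source is chosen after the forest, and it has exponentially many parameters. However, a gain of size $\gamma$ can be detected from about $1/\gamma$ samples, and each sample carries at most $D$ nats about the forest. This limits each dyadic range of $\gamma$ to a regret of roughly $D/N$. There are about $m$ ranges, so that argument alone would require $N\approx d^2$. The proof, in the appendix, shows that all ranges share one budget of $D$ nats, up to a logarithm.

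### 5.2 Proof of Theorem 3

Put $\eta=\delta=\epsilon/10$ and
$$m_0=\lceil(1+\eta)\kappa d\rceil,\qquad w=\lceil\eta\kappa d\rceil,\qquad m=m_0+w .$$
The assumption on $d$ gives $m\le(1+3\eta)\kappa d$ and $m/w\le2/\eta$. Label all nodes by independent uniform choices among the $dq$ splits. Take $N$ of the stated order, with a large enough constant. Then $D=O(d\ln(q+1))$ and $L=O(\ln(dq))$.

**Lipschitz constant.** Fix an input $x$ and a split $\tau$. In each tree, independently, the path of $x$ contains $\tau$ with probability at most $m/(dq)$. By a Chernoff bound, this occurs in more than $(1+\eta)Nm/(dq)$ trees with probability at most $e^{-\eta^2N/(6\lambda q)}$. With probability at least $3/4$, none of the $|\mathcal X|dq$ pairs $(x,\tau)$ exceeds this count.

Two inputs at distance $1/q$ disagree on exactly one split. They reach the same leaf in every tree where the path of the first avoids that split. By the triangle inequality, the forest is Lipschitz with constant $(1+\eta)m/d\le(1+\epsilon)\kappa$.

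**Replacing fresh splits by the forest.** Fix a source $\nu$. Let $\mathcal P_k$ be the partition generated by $k$ fresh independent uniform splits, and define
$$\Phi(t,k):=\mathbb E_{\mathcal P_k}\ \frac1N\sum_{\mathrm{depth}(z)=t}\ \sum_{W\in\mathcal P_k}\Psi_\nu(B_z\cap W).$$
This is nondecreasing in both arguments. Let $\Delta(t,k)=\Phi(t,k+1)-\Phi(t+1,k)$. Subtract $\Phi(t,k)$ from both terms, and write $\nu|W$ for $\nu$ conditioned on $X\in W$. By homogeneity of the gain,
$$\Delta(t,k)=\mathbb E_{\mathcal P_k}\sum_{W}\frac{\nu(W)}N\sum_{\mathrm{depth}(z)=t}\Big(\mathbb E_\tau G_{\nu|W}(B_z,\tau)-G_{\nu|W}(B_z,\tau_z)\Big).$$
The sources $\nu|W$ do not depend on $t$. Hence $\sum_{t\in\mathcal I}\Delta(t,k)\le R(\mathcal I)$ for every $\mathcal I$.

For each $n$ with $m_0<n\le m$,
$$\Phi(0,m_0)-\Phi(m,0)\le\Phi(0,n)-\Phi(n,0)=\sum_{t+k=n-1}\Delta(t,k).$$
Average over these $w$ values of $n$, and put $\mathcal I_k=\{t\ge0:m_0\le t+k<m\}$. We obtain
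$$\Phi(0,m_0)-\Phi(m,0)\le\frac1w\sum_{k=0}^{m-1}R(\mathcal I_k). \tag{7}$$

The right side does not depend on $\nu$. Lemma 1, with $\beta=c\eta^2$, gives $\mathbb E\,R(\mathcal I_k)\le\eta^2/8$. By Markov's inequality, the right side of (7) is at most $\eta$ with probability at least $3/4$. Fix a forest for which both this event and the Lipschitz event hold.

**Comparison with $K^{\rm ind}$.** Draw a Poisson$(\kappa d)$ number of uniform splits, and keep only the first split on each pixel. Each pixel is then split independently with probability $1-e^{-\kappa}=\alpha_0$, so this simulates $K^{\rm ind}$ exactly. By Chebyshev's inequality, more than $m_0$ splits are drawn with probability at most $1/(\eta^2\kappa d)\le\eta$.

Writing $K$ for the forest, we conclude that every source satisfies
$$\mathrm{Adv}_\nu(K^{\rm ind})\le\Phi(0,m_0)+\eta\le\Phi(m,0)+2\eta\le\mathrm{Adv}_\nu(K)+3\eta .$$

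**Uniform approximation.** Fix $f$. The base classifiers $g$ form a compact convex set, so the minimax theorem gives
$$\min_g\max_{x}\big|p_{K^{\rm ind},f}(x)-p_{K,g}(x)\big|=\max_\nu\min_g\ \mathbb E_\nu\big[Y\big(p_{K^{\rm ind},f}(X)-p_{K,g}(X)\big)\big]\le\frac{3\eta}2\le\epsilon. \tag{8}$$
∎

### 5.3 Can the Lipschitz Constant Be Preserved?

The gap between $\kappa$ and $1/(2\lambda)$ comes from splitting some pixels twice. A larger forest avoids this.

**Proposition 2.** *Fix $q$, $\lambda\ge1$ and $0<\epsilon<1/2$. There is an $\epsilon$-lossless, $(1+\epsilon)/(2\lambda)$-Lipschitz splitting forest with $O(d^5\log^2d)$ trees.*

*Proof.* Take $m=d$ and $\eta=\delta=\epsilon/10$. Label each node at depth $i-1$ by a uniform split of pixel $i$ with probability $\alpha_0$, and by the trivial split otherwise. The path of a fixed input contains a given nontrivial split with probability $1/(2\lambda q)$. The Lipschitz argument above therefore applies.

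Define $\Phi_i$ like $\Phi$, using the nodes at depth $i$ and fresh labels for pixels $i+1,\dots,d$. Conditioning on the cell of these fresh splits gives $\Phi_{i-1}-\Phi_i\le R(\{i-1\})$. Thus every source satisfies
$$\mathrm{Adv}_\nu(K^{\rm ind})-\mathrm{Adv}_\nu(K)\le\delta+\Phi_0-\Phi_d\le\eta+\sum_{i=1}^dR(\{i-1\}).$$
Apply Lemma 1 with $\beta=c\eta/d$ and $N\ge Cd^4DL^2\eta^{-5}$. The sum is then at most $\eta$ with probability at least $3/4$. Conclude as in (8). ∎

## 6 Conclusion

We have shown that a dimension-free number of evaluations, which is the main computational benefit of DSSN, cannot be combined with the full expressivity of independent noise. For fixed $\lambda\ge1$ and $q$, the threshold is $d$ up to logarithmic factors.

These are worst-case statements, and they do not conflict with the good accuracy of DSSN on natural images. The source in Theorem 2 has to depend on the scheme, because a scheme built for one task could simply output a bit with mean $p_{K^{\rm ind},f}(x)$. Theorem 3 is an existence result. Each input visits $O(d)$ nodes per tree, but the trees are exponentially large, and we do not compute $g$ efficiently. An efficient lossless construction remains open, as do the exact logarithmic factors and the dependence on $\lambda$, $q$ and $\epsilon$.

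## A Proofs

### A.1 Estimating a Gain

Let $\hat a$ be the frequency of an event of probability $a$ in $M$ independent trials. The KL divergence between Bernoulli laws with means $a'$ and $a$ is at least $(\sqrt{a'}-\sqrt a)^2$. The Chernoff bound therefore gives the standard estimate
$$\Pr\big[|\sqrt{\hat a}-\sqrt a|\ge r\big]\le2e^{-Mr^2}. \tag{9}$$

**Lemma 2.** *Let $\hat\nu$ be the empirical law of $M$ independent samples from $\nu$. For every $B$, $\tau$ and $r>0$,*
$$\Pr\Big[\big|\sqrt{G_{\hat\nu}(B,\tau)}-\sqrt{G_\nu(B,\tau)}\big|>r\Big]\le8e^{-M\delta r^2/16}.$$

*Proof.* The gain is a function of the four masses $a_{jy}=\Pr[X\in B^j,Y=y]$. Suppose first that all four are positive. Put $e_y=(y,\delta)$ and $\psi_j=\sum_ya_{jy}e_y$. Let $u_j$ and $u$ be the unit vectors in the directions of $\psi_j$ and $\psi_0+\psi_1$. Then
$$G=\frac12\sum_j\|\psi_j\|\,\|u_j-u\|^2,\qquad\frac{\partial G}{\partial\sqrt{a_{jy}}}=2\sqrt{a_{jy}}\,\langle e_y,u_j-u\rangle .$$
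We have $\|e_y\|^2\le2$ and $\sum_ya_{jy}\le\|\psi_j\|/\delta$. Hence $\|\nabla G\|^2\le16G/\delta$ in the coordinates $\sqrt{a_{jy}}$.

For every $\zeta>0$, the function $\sqrt{G+\zeta}$ is thus $2/\sqrt\delta$-Lipschitz in these coordinates. By continuity, the same holds for $\sqrt G$, including when some masses vanish. A deviation above $r$ forces one of the four coordinates to move by more than $r\sqrt\delta/4$. Apply (9). ∎

### A.2 Information at Different Sample Sizes

**Lemma 3.** *Let $\xi_1,\xi_2,\dots$ take at most $e^D$ values, and be i.i.d. conditionally on a finite-valued random variable $\mathcal F$. Write $\xi^M=(\xi_1,\dots,\xi_M)$ and $h(M)=H(\xi^M)/M$. Then $h$ is nonincreasing, with values in $[0,D]$. For every function $\theta$ of $\mathcal F$ and all $M\le M'$,*
$$I(\xi^M;\theta)\le M\Big(h(M)-h(M')+\frac{H(\theta)}{M'}\Big).$$

*Proof.* For an exchangeable sequence, $H(\xi_n\mid\xi^{n-1})$ is nonincreasing in $n$, and so are its running averages. This applies both unconditionally and given $\theta$. Therefore
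$$\frac{H(\xi^M\mid\theta)}M\ge\frac{H(\xi^{M'}\mid\theta)}{M'}\ge h(M')-\frac{H(\theta)}{M'}.$$
Subtract this from $h(M)$ and multiply by $M$. ∎

### A.3 Proof of Lemma 1

For each forest $\mathcal F$, fix a source $\nu=\nu(\mathcal F)$ attaining $R(\mathcal I)$. Given the random forest, draw labeled points $\xi_1,\xi_2,\dots$ independently from $\nu$. Define $h$ from this sequence as in Lemma 3.

Sums over $z$ range over nodes with depth in $\mathcal I$, unless stated otherwise. Define
$$A(\gamma)=\sum_z\Pr_\tau[G_\nu(B_z,\tau)>\gamma],\qquad A^*(\gamma)=\sum_z\mathbf 1[G_\nu(B_z,\tau_z)>\gamma].$$
Both vanish for $\gamma\ge2$, and
$$NR(\mathcal I)=\int_0^2(A-A^*)\,d\gamma,\qquad\int_0^2A^*\,d\gamma\le2N. \tag{10}$$

We use the parameters
$$\gamma_0=\frac{2^{-m}}N,\qquad\Lambda=\ln\frac2{\gamma_0},\qquad Q=132\,Nm\Lambda\ln(dq+2),\qquad T=\frac{50\ln Q}{\beta^2\delta}.$$
Note that $\ln Q=O(L)$ and $T\ge4$. Put $M(\gamma)=\lceil T/\gamma\rceil$. In Steps 1–3 we fix $\gamma\in[\gamma_0,2]$, write $M=M(\gamma)$, and let $\hat\nu$ be the empirical law of $\xi^M$.

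**Step 1: an exponential moment.** Define
$$F(\xi^M,\mathcal F)=\sum_z\Big((1-\beta)\Pr_\tau[G_{\hat\nu}(B_z,\tau)>\gamma]-\mathbf 1[G_{\hat\nu}(B_z,\tau_z)>\gamma]\Big).$$
Hold the first argument at a deterministic value $\xi$, and expose the labels of a random forest in order of depth. The box $B_z$ is known before $\tau_z$ is exposed. Each summand then has the form $(1-\beta)r-\chi$, where $\chi$ is conditionally Bernoulli with mean $r$. Since $\mathbb E\,e^{-\beta\chi}\le e^{-r(1-e^{-\beta})}\le e^{-\beta(1-\beta)r}$, we get
$$\mathbb E_{\mathcal F}\,e^{\beta F(\xi,\mathcal F)}\le1\qquad\text{for every fixed }\xi. \tag{11}$$

**Step 2: discarding light nodes.** Call an internal node, at any depth, *heavy* if $\nu(B_z)\ge\gamma/8$. All roots are heavy, as are all ancestors of heavy nodes. There are at most $8Nm/\gamma$ heavy nodes. A *frontier* node is an internal node that is not heavy but has a heavy parent.

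Let $\theta=\theta_\gamma(\mathcal F)$ record the heavy nodes and their labels. It determines the boxes of all heavy and frontier nodes. Define $\tilde F(\xi^M,\theta)$ by keeping only the heavy summands of $F$ and subtracting the penalty
$$\frac2\gamma\sum_{\text{all frontier }z}\hat\nu(B_z)\,\mathbf 1[\hat\nu(B_z)>\gamma/2].$$

The total empirical gain in the subtree of a frontier node $z$ is at most $2\hat\nu(B_z)$. Its penalty term therefore bounds the number of nodes in that subtree whose empirical gain exceeds $\gamma$. It follows that $\tilde F(\xi,\theta_\gamma(\mathcal F))\le F(\xi,\mathcal F)$ for *every* pair $(\xi,\mathcal F)$.

By (11), $e^{\beta\tilde F}$ has mean at most $1$ under the product of the marginal laws of $\xi^M$ and $\theta$. The Donsker–Varadhan inequality states that $\mathbb E_P\varphi\le\mathrm{KL}(P\|P')+\ln\mathbb E_{P'}e^\varphi$. Taking $P$ to be the true joint law and $P'$ this product gives
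$$\beta\,\mathbb E\tilde F\le I(\xi^M;\theta). \tag{12}$$

**Step 3: returning to the true gains.** Condition on $\mathcal F$, and apply Lemma 2 with $r=\beta\sqrt\gamma$. Except with probability $8e^{-T\beta^2\delta/16}$, a true gain above $(1+\beta)^2\gamma$ has empirical value above $\gamma$. With the same exception, a true gain of at most $(1-\beta)^2\gamma$ has empirical value at most $\gamma$.

Every node that contributes to $A((1+\beta)^2\gamma)$ is heavy. The heavy summands therefore have conditional mean at least
$$(1-\beta)A\big((1+\beta)^2\gamma\big)-A^*\big((1-\beta)^2\gamma\big)-\frac{128Nm}\gamma e^{-T\beta^2\delta/16}.$$

Now take a frontier node, with mass $a<\gamma/8$ and empirical mass $\hat a$. Using $M\gamma\ge T\ge4$ and then (9),
$$\mathbb E\big[\hat a\,\mathbf 1_{\hat a>\gamma/2}\big]=a\Pr\big[1+\mathrm{Bin}(M-1,a)>M\gamma/2\big]\le a\Pr[\hat a>\gamma/4]\le2a\,e^{-T/50}.$$
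The frontier masses sum to at most $N$, so the mean penalty is at most $4Ne^{-T/50}/\gamma$.

By the choice of $T$, the two errors total at most $1/(\Lambda\gamma)$. Combining this with (12),
$$\mathbb E\Big[(1-\beta)A\big((1+\beta)^2\gamma\big)-A^*\big((1-\beta)^2\gamma\big)\Big]\le\frac{I(\xi^{M(\gamma)};\theta_\gamma)}\beta+\frac1{\Lambda\gamma}. \tag{13}$$

**Step 4: integrating over $\gamma$.** Encode $\theta_\gamma$ by a depth-first traversal. At a heavy node, write its label and visit its children. At any other node, write a stop symbol. This uses at most $N+16Nm/\gamma\le18Nm/\gamma$ symbols from an alphabet of size $dq+2$. Padding with stop symbols to a fixed length shows that
$$H(\theta_\gamma)\le\frac{18Nm}\gamma\ln(dq+2).$$

Apply Lemma 3 with $M'=M(\gamma/Q)\ge TQ/\gamma$. Since $M(\gamma)\le2T/\gamma$,
$$I(\xi^{M(\gamma)};\theta_\gamma)\le\frac{2T}\gamma\Big(h(M(\gamma))-h(M(\gamma/Q))\Big)+\frac1{\Lambda\gamma}.$$
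The same function $h$ appears at every scale, so the integral telescopes:
$$\int_{\gamma_0}^2\Big(h(M(\gamma))-h(M(\gamma/Q))\Big)\frac{d\gamma}\gamma=\Big(\int_{2/Q}^2-\int_{\gamma_0/Q}^{\gamma_0}\Big)h(M(\gamma))\frac{d\gamma}\gamma\le D\ln Q .$$

Finally, integrate (13) over $[\gamma_0,2]$. Because $A\le N2^m$, extending the integral of its first term down to $0$ adds at most $1$. We obtain
$$\frac{1-\beta}{(1+\beta)^2}\,\mathbb E\int_0^2A\,d\gamma\le\frac1{(1-\beta)^2}\,\mathbb E\int_0^2A^*\,d\gamma+2+\frac{2TD\ln Q+1}\beta .$$
For $\beta\le1/4$ we have $(1+\beta)^2/(1-\beta)^3=1+O(\beta)$. By (10),
$$N\,\mathbb E\,R(\mathcal I)=O\Big(\beta N+\frac{DL^2}{\beta^3\delta}\Big).$$
Dividing by $N$ proves the lemma. ∎
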